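\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\geo}[1]{\mathbf G_{n,d}(p,#1)}
\newcommand{\sv}{\mathsf v}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ov}{ov}

\title{Sharp spectral testing and clustering\\ in the Gaussian mixture block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

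\begin{abstract}
In the \emph{Gaussian mixture block model}, each of $n$ vertices carries a hidden vector drawn from the mixture of $\cN(\pm\mu e_1,\frac1dI_d)$. Two vertices are adjacent when their inner product exceeds a threshold, which is tuned to give edge density $p$. Li and Schramm proved that a spectral algorithm detects the two communities once $\mu$ exceeds $\max\{d^{-3/4},(npd)^{-1/4}\}$ by a polylogarithmic factor. Their lower bound, for an observer who sees the hidden vectors, is $(nd)^{-1/4}$.

We close this gap, including the constant. When $\log^7n\ll d\ll np\log(1/p)/\log^4n$, the testing threshold is exactly $\mu=(nd)^{-1/4}$, and the eigenvalues of the adjacency matrix attain it. The reason is a stronger embedding theorem: the spectral embedding approximates every hidden vector, and it reproduces their sample covariance with an error much smaller than the sampling fluctuations. We also show that spectral clustering has asymptotically optimal accuracy throughout $(nd)^{-1/4}\lesssim\mu\lesssim d^{-1/2}$.
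\end{abstract}

\tableofcontents

\section{Introduction}

A network is often a coarse record of data that we cannot see. Its nodes have features, and an edge tells us only that two feature vectors are similar. A common response is to compute a spectral embedding and then analyze the embedded points as if they were the features. One would like to know how much statistical power this costs.

Li and Schramm \cite{LS23} proposed the high-dimensional \emph{Gaussian mixture block model} (GMBM) as a setting for such questions. The features come from two spherical Gaussians in $\R^d$ whose centers are $2\mu$ apart, and we see only which pairs have a large inner product. They analyzed spectral embedding, testing and clustering when $d$ is somewhat below the average degree $np$. Their guarantees leave room for a very large cost. If $d$ and $np$ are polylogarithmic, their test needs $\mu\ge1/\mathrm{polylog}\,n$, whereas with the features in hand $\mu\approx n^{-1/4}$ is enough.

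In this work we show that the graph has the same testing threshold as the features. Near that threshold it also allows the same clustering accuracy. Both are achieved using the leading eigenvalues and eigenvectors of the adjacency matrix.

\subsection{Our results}

\begin{definition}[Gaussian mixture block model \cite{LS23}]
Let $\xi_1,\dots,\xi_n$ be uniform signs and $g_1,\dots,g_n\sim\cN(0,\frac1dI_d)$, all independent, and put $u_i=g_i+\xi_i\mu e_1$. The graph $G\sim\geo{\mu}$ on $[n]$ joins $i\ne j$ when $\langle u_i,u_j\rangle\ge\tau$, where $\tau$ is determined by $\Pr[\langle u_1,u_2\rangle\ge\tau]=p$.
\end{definition}

\emph{Embedding} asks for the $u_i$ up to an orthogonal map, \emph{testing} asks us to distinguish $H_0=\geo{0}$ from $H_1=\geo{\mu}$, and \emph{clustering} asks for $\xi$ up to sign. Throughout the paper $n\to\infty$, $p\in(0,1/2]$, and
\begin{equation}\label{eq:regime}
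\delta:=\frac{\log^{7/2}n}{\sqrt d}+\log^2n\,\sqrt{\frac{d}{np\log(1/p)}}\longrightarrow0.
\end{equation}
Equivalently, $\log^7n\ll d\ll np\log(1/p)/\log^4n$. This contains every $(d,p)$ for which the embedding error bound of \cite{LS23} vanishes.

\paragraph{Spectral algorithm.}
Let $\eta_0\ge\eta_1\ge\cdots$ be the eigenvalues of the adjacency matrix $A$, with orthonormal eigenvectors $w_0,w_1,\dots$, and let $\bar\eta=\frac1d\sum_{j=1}^d\eta_j$.
\begin{itemize}
\item To embed, define $\hat u_i\in\R^d$ by $\hat u_i(j)=\sqrt{n\eta_j/(d\bar\eta)}\;w_j(i)$.
\item To test, reject $H_0$ if
\begin{equation}\label{eq:test}
\eta_1>\Big(1+(2+\sqrt\delta)\sqrt{d/n}\Big)\bar\eta
\qquad\text{or}\qquad
\eta_1>4np\sqrt{\log(1/p)/d}.
\end{equation}
\item To cluster, output $\sign(w_1)$.
\end{itemize}
This is the algorithm of \cite{LS23} with a different normalization and rejection rule. It does not use $\mu$.

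Let $U$ and $\hat U$ have rows $u_i$ and $\hat u_i$. The normalized sample covariance matrices are
\[
S=\tfrac dn\,U^\top U,\qquad \hat S=\tfrac dn\,\hat U^\top\hat U=\diag(\eta_1/\bar\eta,\dots,\eta_d/\bar\eta).
\]

\begin{theorem}[Latent vector embedding]\label{thm:embed}
Assume \eqref{eq:regime} and $d\mu^2\le B$ for a constant $B$. With probability $1-O(1/n)$, the eigenvalues $\eta_1,\dots,\eta_d$ are positive and there is an orthogonal $V\in\R^{d\times d}$ such that
\begin{gather}
\|\hat U-UV\|\le C\delta\|U\|,\qquad \max_{i\in[n]}\|\hat u_i-V^\top u_i\|\le C\delta,\label{eq:first}\\
\|\hat S-V^\top SV\|\le C\delta\Big(\sqrt{d/n}+d\mu^2\Big).\label{eq:second}
\end{gather}
Here matrices carry the operator norm, and $C$ depends only on $B$.
\end{theorem}

The first inequality in \eqref{eq:first} gives an average inner product error of $O(\delta/\sqrt d)$, which is the kind of guarantee in \cite[Theorem 1.4]{LS23}. The second controls each vertex. The main point is \eqref{eq:second}. From \eqref{eq:first} alone one would get $C\delta$ on its right side. The extra factor $\sqrt{d/n}+d\mu^2$ is the order of $\|S-I\|$, so the graph reveals the small matrix $S-I$ with vanishing \emph{relative} error.

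\begin{theorem}[Hypothesis testing]\label{thm:test}
Assume \eqref{eq:regime} and fix $\eps>0$.
\begin{enumerate}
\item[(i)] If $\mu\ge(1+\eps)(nd)^{-1/4}$, both error probabilities of the test \eqref{eq:test} tend to zero.
\item[(ii)] If $\mu\le(1-\eps)(nd)^{-1/4}$, then $\geo{\mu}$ is contiguous to $\geo{0}$, so no test has this property.
\end{enumerate}
\end{theorem}

Part (i) has no upper limit on $\mu$. The threshold is $\mu^2\sqrt{nd}=1$, while \cite[Theorem 1.5]{LS23} requires
\[
\mu^2\sqrt{nd}\ \ge\ \max\Big\{\frac{\sqrt{n\log(1/p)}}{d},\ \frac1{\sqrt{p\log(1/p)}}\Big\}\log^9n .
\]
For example, at $p=n^{-1/2}$ and $d=n^{1/4}$ the required separation falls from about $n^{-3/16}$ to $n^{-5/16}$. Li and Schramm raised the possibility that the first term in the maximum is a real effect of the geometry. Theorem~\ref{thm:test} shows that neither term is an obstruction.

For clustering, we measure $\hat\xi\in\{\pm1\}^n$ by its overlap $\ov(\hat\xi)=|\langle\hat\xi,\xi\rangle|/n$. Let $\Phi$ be the standard normal distribution function.

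\begin{theorem}[Spectral clustering]\label{thm:cluster}
Assume \eqref{eq:regime}, $\mu=\Omega((nd)^{-1/4})$ and $\mu=O(d^{-1/2})$. Put
\[
\ov_*=2\Phi\bigg(\sqrt{\Big(d\mu^2-\frac1{n\mu^2}\Big)_+}\,\bigg)-1 .
\]
Then $\ov(\sign(w_1))=\ov_*+o_P(\mu\sqrt d)$. Every estimator $\hat\xi$ based on $G$, or even on $UU^\top$, satisfies $\ov(\hat\xi)\le\ov_*+o_P(\mu\sqrt d)$.
\end{theorem}

For $\mu\ge(1+\eps)(nd)^{-1/4}$ the error term is $o_P(\ov_*)$. If $\mu\sqrt d\to c>0$, the mislabeled fraction tends to the Bayes error $\Phi(-c)$. The clustering theorems of \cite{LS23,FZ26} begin at $\mu\gg d^{-1/2}$.

\paragraph{Lower bounds.}
For observed vectors, Theorem~\ref{thm:test}(ii) is proved in \cite[Appendix A]{LS23}, following \cite{BMVVX18}. Passing to graphs takes an additional step, because $H_0$ and $H_1$ use different values of $\tau$. We supply it in Appendix~\ref{app:test}. The optimality statement in Theorem~\ref{thm:cluster} is proved in Appendix~\ref{app:cluster}.

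\subsection{Related work}

\paragraph{Gaussian mixture block model.}
After \cite{LS23}, the closest work is that of Fernandez and Zhu \cite{FZ26}. They prove exact recovery by a semidefinite program in a range with $d\mu^2\gtrsim\log n$. For $\mu=0$ they prove consistency of a spectral embedding in Frobenius norm when $\log^2(1/p)\log n\ll d\ll np\log(1/p)/\log n$. For that loss, their window and rate are better than ours by logarithmic factors. They leave open whether all vertices are recovered uniformly in their window, and \eqref{eq:first} gives uniform recovery in the smaller window \eqref{eq:regime}. We know of no earlier improvement of the testing theorem of \cite{LS23}.

\paragraph{Embeddings of random geometric graphs.}
Mao and Zhang \cite{MZ24} show that consistent embedding is impossible for $d\gtrsim np\log(1/p)$, so the upper limit on $d$ in Theorem~\ref{thm:embed} is optimal up to a factor $\log^4n$. Mao and Muthukumar \cite{MM26} recover inner products in dense anisotropic graphs, and Mao, Wu and Xu \cite{MWX26} treat smooth kernels. For a fixed kernel on a fixed space, Koltchinskii and Gin\'e \cite{KG00} describe the eigenvalue fluctuations of a kernel matrix through the sample covariance of the eigenfunctions. One can read \eqref{eq:second} as a counterpart for sparse graphs in growing dimension.

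\paragraph{Clustering Gaussian mixtures.}
The value $(nd)^{-1/4}$ is the Baik--Ben Arous--P\'ech\'e transition of $S$ \cite{BBP05,Paul07}; see \cite{Feldman23} for extreme aspect ratios. Limits of testing and clustering from observed vectors are studied in \cite{BMVVX18,LDBKMZ16,Ndaoud22}. Liao, Couillet and Mahoney \cite{LCM21} locate the spectral transition for thresholded inner products when $d\asymp n$ and the density is constant.

\paragraph{Comparison to the stochastic block model.}
As computed in \cite{LS23}, a stochastic block model with the same edge probabilities within and across communities has its Kesten--Stigum threshold at $\mu\asymp(npd\log(1/p))^{-1/4}$. Thus for $p\to0$, the communities of the GMBM are detectable well below the point where those of the matching block model are.

\subsection{Directions for future research}
\begin{enumerate}
\item \emph{Find the testing threshold for $d\gtrsim np\log(1/p)$.} The testing theorem of \cite{LS23} is stated for dimensions up to $n$, and we do not improve it outside \eqref{eq:regime}. We also expect the factor $\log^4n$ in our condition on $d$ to be unnecessary.
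\item \emph{Find the best error below the threshold.} Contiguity rules out vanishing error, but it does not determine the limiting total variation distance.
\end{enumerate}

\section{Technical overview}

This section is informal. As in \cite{LS23}, we linearize the edge indicator. After rescaling, $A=\Psi\Lambda\Psi^\top+Q$, where $\Psi$ consists of one column that accounts for degrees and the $d$ columns of $\sqrt{d/n}\,U$, and $\|Q\|\lesssim\delta$. Weyl's inequality then locates the eigenvalues to within $\|Q\|$. At the threshold, however, the communities move $\eta_1$ by only $\sqrt{d/n}$, which can be polynomially smaller.

\paragraph{Compressing the resolvent.}
The eigenvalues outside the spectrum of $Q$ are determined by the small matrix $\Psi^\top(z-Q)^{-1}\Psi$. If $Q$ were generic noise independent of $\Psi$, its effect on this matrix would be a scalar shift plus an error of order $\|Q\|\sqrt{d/n}$. A scalar shift is harmless, since we divide by $\bar\eta$. Here $Q$ is a deterministic function of $\Psi$, and our task is to show that the same conclusion holds.

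\paragraph{Deleting one vertex.}
Deleting a vertex changes the compressed resolvent by a rank-one matrix built from one row of $(z-Q)^{-1}\Psi$. Lemma~\ref{lem:conc} turns bounds on such changes into matrix concentration. To bound the rows we apply the lemma to a single row. This bounds the largest row in terms of itself with a small coefficient, which suffices (Proposition~\ref{p:rows}).

\paragraph{Computing the mean.}
For $\mu=0$, rotational symmetry forces the mean of the compressed resolvent to be scalar on the latent directions. Its derivative in $d\mu^2$ is a weighted sum of the same rank-one changes, so it is small (Proposition~\ref{p:iso}).

\paragraph{Hypothesis testing and clustering.}
By \eqref{eq:second}, the outlier of $S$ and its eigenvector carry over to the graph when $d\mu^2$ is bounded. A monotonicity argument handles testing for all larger $\mu$.

\section{Preliminaries and notation}

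Statements are for sufficiently large $n$, and constants $c,C$ may depend on $B$. A matrix is $O(\epsilon)$ if its operator norm is at most $C\epsilon$. We write $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$, and set
\begin{gather*}
\ell=\lceil\log n\rceil,\quad L=\log(1/p),\quad m=d-1,\quad \beta=d\mu^2,\quad \gamma=\sqrt{d/n},\quad b=\beta/\gamma=\mu^2\sqrt{nd},\\
\sigma=\gamma+\beta,\qquad \delta_0=\sqrt{d/(npL)},\qquad \delta_1=\ell^{5/2}/\sqrt d .
\end{gather*}
Then $\delta\asymp\ell(\delta_1+\ell\delta_0)$ and $\gamma\le\delta_0$. Condition \eqref{eq:regime} implies $L\le\ell$ and $np\gg\ell^{10}$. We rescale to $X_i=\sqrt d\,u_i$ and $T=T_\beta=d\tau$, so that $S=\frac1n\sum_iX_iX_i^\top$, and we call the law of $X_i$ $\nu_\beta$.

For a random matrix, $\|M\|_{L^k}=(\E\|M\|^k)^{1/k}$. We often use that $\|M\|\le e\|M\|_{L^k}$ with probability at least $1-e^{-k}$, and that for $k\ge\ell$ a maximum of $n$ terms costs at most a factor $e$ in $L^k$.

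\subsection*{Gegenbauer polynomials}
Let $s$ be one coordinate of a uniform unit vector in $\R^m$. Its density is $f(s)=c_m(1-s^2)^{(m-3)/2}$ with $c_m\sim\sqrt{m/2\pi}$, and $\Pr[s\ge u]\le e^{-mu^2/2}$ for $u\ge0$. By the Funk--Hecke formula, a kernel $g(\langle v,v'\rangle)$ acts on spherical harmonics of degree $k$ as multiplication by its $k$th \emph{coefficient} $\E[g(s)P_k(s)]$. Here $P_k(s)=\E_\omega(s+\mathrm i\sqrt{1-s^2}\,\omega)^k$, with $\omega$ one coordinate of a uniform unit vector in $\R^{m-1}$ \cite[Chapter 2]{AH12}. In particular
\begin{equation}\label{eq:geg}
P_0=1,\qquad P_1(s)=s,\qquad |P_k(s)|\le s^2+\tfrac1{m-1}\quad(k\ge2).
\end{equation}

\subsection*{Random matrices}
For matrices $\Delta_j$ with at most $n$ rows and columns, let
$\sv(\Delta)=\max\{\|\sum_j\Delta_j\Delta_j^*\|,\|\sum_j\Delta_j^*\Delta_j\|\}^{1/2}$.
The noncommutative Khintchine inequality \cite{LP91} gives, for deterministic $\Delta_j$, independent signs or standard Gaussians $g_j$, and $k\ge\ell$,
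\begin{equation}\label{eq:nck}
\Big\|\sum_jg_j\Delta_j\Big\|_{L^k}\le C\sqrt k\,\sv(\Delta).
\end{equation}
We also use Rudelson's inequality \cite{Rudelson99}: for at most $n$ independent bounded random vectors $Y_j$ in a Hilbert space and $k\ge2\ell$,
\begin{equation}\label{eq:rud}
\Big\|\,\big\|\textstyle\sum_jY_j\otimes Y_j\big\|^{1/2}\Big\|_{L^k}\le\big\|\textstyle\sum_j\E\,Y_j\otimes Y_j\big\|^{1/2}+C\sqrt k\,\big\|\max_j\|Y_j\|\big\|_{L^k}.
\end{equation}
Indeed, by symmetrization and \eqref{eq:nck}, the left side $y$ satisfies $y^2\le\|\sum_j\E Y_j\otimes Y_j\|+C\sqrt k\,y\,\|\max_j\|Y_j\|\|_{L^k}$.

For $\beta\le B$, subgaussian covariance estimation \cite[Theorem 4.6.1]{Vershynin18} and Bernstein's inequality give, with probability $1-O(1/n)$,
\begin{equation}\label{eq:cov}
\|S-I-\beta e_1e_1^\top\|\le C\gamma,\qquad \big|\tfrac1d\tr S-1\big|\le\tfrac\beta d+C\sqrt{\tfrac{\ell}{nd}}\le C\delta\sigma .
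\end{equation}
Finally, let $Y$ be an $n\times d$ standard Gaussian matrix. Its singular values lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite{DS01}. If $d\to\infty$ and $d/n\to0$, the empirical spectral distribution of $(Y^\top Y-nI)/\sqrt{nd}$ tends to the semicircle law on $[-2,2]$ \cite{BY88}. The Stieltjes transform of that law is $\mathfrak m(z)=(z-\sqrt{z^2-4})/2$ for $z>2$.

\section{Proofs of the main results}

In Sections~\ref{s:expand}--\ref{s:embed} we assume $\beta\le B$.

\subsection{Polynomial expansion of the indicator function}\label{s:expand}

Following \cite{LS23}, we write points of $\R^d$ as $x=(a,rv)$ and $y=(a',r'v')$, with $v,v'$ unit vectors in $\R^m$. Under $\nu_\beta$, the vector $v$ is uniform and independent of $(a,r)$. The set
\[
\Omega=\{x:\ |a|\le10\sqrt\ell,\ |r-\sqrt m|\le10\sqrt\ell\}
\]
has $\nu_\beta(\Omega^c)\le n^{-40}$. Let $\bar\nu_\beta$ be $\nu_\beta$ conditioned on $\Omega$.

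Put $t=T/\sqrt m$. Symmetry and $p\le1/2$ give $t\ge0$. The tail bound for $s$ gives $\Pr[\langle X_1,X_2\rangle>5\sqrt{m\ell}]<1/n\le p$, so $t\le5\sqrt\ell$. Define
\[
\theta_0=\frac Tm,\quad p_0=\Pr[s\ge\theta_0],\quad \lambda=\frac{f(\theta_0)}m,\quad \rho(x)=\frac{\|x\|}{\sqrt m}-1,\quad h(x)=1+\frac{\lambda T}{p_0}\rho(x).
\]
The function $h$ is a rotation-invariant version of the degree correction in \cite{LS23}. The remainder kernel is
\[
q(x,y)=\Ind\{\langle x,y\rangle\ge T\}-p_0h(x)h(y)-\lambda\langle x,y\rangle .
\]
For fixed $a,r,a',r'$ it is a function of $\langle v,v'\rangle$, whose coefficients we call $q_k$.

\begin{lemma}\label{lem:kernel}
The following hold, with (ii) and (iii) uniform over $x,y\in\Omega$.
\begin{enumerate}
\item[(i)] $p\sim p_0\sim\bar\Phi(t)$, $\lambda\sim\varphi(t)/\sqrt d$, and $\frac12p\sqrt{L/d}\le\lambda\le3p\sqrt{L/d}$.
\item[(ii)] $|q_k|\le C\lambda\delta_1$ for all $k\ge0$.
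\item[(iii)] $h(x)=1+o(1)$, $|q(x,y)|\le C(1+\lambda d)$, and $\E_{v'}q(x,y)^2\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|s|=O(\sqrt{\ell/d})$ we have $f(s)\sim\sqrt m\,\varphi(\sqrt m\,s)$ and $|f'/f|=O(\sqrt{d\ell})$. With the tail bound for $s$, this gives $p_0\sim\bar\Phi(t)$ and $\lambda\sim\varphi(t)/\sqrt d$. The ratio $\mathfrak h(t)=\varphi(t)/\bar\Phi(t)$ is increasing and satisfies $\max\{t,\sqrt{2/\pi}\}\le\mathfrak h(t)\le1+t$. Hence $\lambda/p_0\le C\sqrt{\ell/d}$.

The edge condition reads $\langle v,v'\rangle\ge\theta:=(T-aa')/(rr')$. On $\Omega$ we have $\rho(x)=O(\sqrt{\ell/d})$ and $r=\sqrt m(1+\rho(x)+O(\ell/d))$. Therefore
\[
m(\theta_0-\theta)=T\rho(x)+T\rho(y)+aa'+O(\ell^{3/2}/\sqrt d)=O(\ell).
\]
Between $\theta$ and $\theta_0$ we thus have $f=m\lambda(1+O(\ell^{3/2}/\sqrt d))$, and so
\begin{equation}\label{eq:deg0}
\Pr[s\ge\theta]=p_0+\lambda T(\rho(x)+\rho(y))+\lambda aa'+O(\lambda\delta_1).
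\end{equation}
The right side is $p_0+O(\lambda\ell)\sim p_0$, and averaging gives $p\sim p_0$. The identity $\log(1/\bar\Phi(t))=\log2+\int_0^t\mathfrak h$ and the bounds on $\mathfrak h$ give $\mathfrak h(t)^2/4\le\log(1/\bar\Phi(t))\le3\mathfrak h(t)^2$. This proves (i).

For (ii), \eqref{eq:deg0} gives $q_0=-\lambda^2T^2\rho(x)\rho(y)/p_0+O(\lambda\delta_1)=O(\lambda\delta_1)$. Next,
\[
q_1=\frac{f(\theta)(1-\theta^2)}{m-1}-\frac{\lambda rr'}m,
\]
and both terms are $\lambda(1+O(\ell^{3/2}/\sqrt d))$. For $k\ge2$, \eqref{eq:geg} and the tail bound give
\[
|q_k|\le\E\big[(s^2+\tfrac1{m-1})\Ind\{s\ge\theta\}\big]\le\tfrac{C\ell}d\Pr[s\ge\theta]+n^{-10}\le Cp\ell/d\le C\lambda\delta_1 .
\]
For (iii), $|h-1|\le C\ell^{3/2}/\sqrt d$ and $|\langle x,y\rangle|\le2d$, while $\E_{v'}q^2\le C(p+p^2+\lambda^2d)\le Cp$.
\end{proof}

We will vary the distribution of the points while keeping the kernel fixed. Through Section~\ref{s:iso}, the objects $T,p_0,\lambda,h,q$ are those of the true parameter $\beta$. Unless stated otherwise, the $X_i$ are independent samples from $\bar\nu=\bar\nu_{\beta'}$ for an arbitrary $\beta'\in[0,\beta]$.

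Write $L^2(\bar\nu)=\bigoplus_k\mathcal H_k$, where $\mathcal H_k$ is spanned by functions of $(a,r)$ times degree-$k$ harmonics in $v$. The integral operator $\mathsf T$ with kernel $q$ preserves $\mathcal H_k$ and acts there by the kernel $q_k$ in the variables $(a,r)$. The projection of $q(x,\cdot)$ to $\mathcal H_0\oplus\mathcal H_1$ is $q_0+mq_1\langle v,v'\rangle$. By Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:op}
\|\mathsf T\|\le C\lambda\delta_1,\qquad \sup_{x\in\Omega}\big\|\mathrm{proj}_{\mathcal H_0\oplus\mathcal H_1}q(x,\cdot)\big\|_{L^2(\bar\nu)}\le C\lambda\delta_1\sqrt d .
\end{equation}

\subsection{Bounding the remainder}

Let $\Psi=[\Psi_0\ \Psi_1]\in\R^{n\times(1+d)}$ have rows $\psi_i=(h(X_i),X_i)/\sqrt n$. Thus $\Psi_1=\gamma U$ and $\Psi_1^\top\Psi_1=S$. Put $\kappa=p_0/\lambda\asymp\sqrt{d/L}\to\infty$ and $\Lambda=\diag(\kappa,I_d)$, and define $Q$ by
\begin{equation}\label{eq:decomp}
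\frac{A}{n\lambda}=\Psi\Lambda\Psi^\top+Q .
\end{equation}
Then $Q_{ij}=q(X_i,X_j)/(n\lambda)$ for $i\ne j$, and $Q_{ii}=-\psi_i^\top\Lambda\psi_i$. When all points lie in $\Omega$, we have $\|\psi_i\|\le2\gamma$, $|Q_{ii}|\le C\gamma^2$ and $|Q_{ij}|\le1$.

Let $\alpha=C_0(\delta_1+\ell\delta_0)$ for a constant $C_0$, so that $\ell\alpha\asymp\delta$. For $J\subseteq[n]$, let $Q_J$ be the principal submatrix and $\Psi_J$ the submatrix of rows, and set
\[
\cE_J=\Big\{\|Q_J\|\le\alpha,\quad\|\Psi_J\|\le C_0,\quad\max_{i\in J}\sum_{j\in J\setminus i}Q_{ij}^2\le C_0^2\delta_0^2\Big\},\qquad \cE=\cE_{[n]} .
\]
The event $\cE_J$ depends only on $(X_j)_{j\in J}$, and $\cE_J\subseteq\cE_{J'}$ for $J'\subseteq J$. The next proof uses the decoupling method of \cite{KRM25,FZ26}.

\begin{lemma}\label{lem:good}
If $C_0$ is large enough, then $\Pr[\cE^c]\le n^{-10\ell}$.
\end{lemma}

\begin{proof}
Take $k=11\ell^2$. By Markov's inequality it suffices to bound the three quantities in $L^k$. First, \eqref{eq:rud} gives $\|\Psi\|_{L^k}\le C+C\ell\gamma\le C$. Next, apply \eqref{eq:rud} in dimension one, conditionally on $X_i$. By Lemma~\ref{lem:kernel}(iii),
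\begin{equation}\label{eq:rowq}
\Big\|\max_i\Big(\sum_{j\ne i}q(X_i,X_j)^2\Big)^{1/2}\Big\|_{L^k}\le C\sqrt{np}+C\ell(1+\lambda d)\le C\sqrt{np}\le Cn\lambda\delta_0 .
\end{equation}

The off-diagonal part of $n\lambda Q$ is four times the average, over all $J\subseteq[n]$, of the blocks $N_J=[q(X_i,X_j)]_{i\in J,j\notin J}$ padded with zeros. Given $(X_j)_{j\notin J}$, the rows of $N_J$ are independent. Their second moment matrix is the Gram matrix $\Gamma$ of the vectors $Y_j=q(\cdot,X_j)\in L^2(\bar\nu)$, $j\notin J$. We have $\|\Gamma\|=\|\sum_jY_j\otimes Y_j\|$, $\E Y_j\otimes Y_j=\mathsf T^2$ and $\|Y_j\|^2\le Cp$. Two applications of \eqref{eq:rud}, with \eqref{eq:op} and \eqref{eq:rowq}, give
\[
\|N_J\|_{L^k}\le\sqrt n\,\big\|\|\Gamma\|^{1/2}\big\|_{L^k}+C\ell\sqrt{np}\le n\|\mathsf T\|+C\ell\sqrt{np}\le Cn\lambda(\delta_1+\ell\delta_0).
\]
The diagonal of $Q$ contributes at most $C\gamma^2\le\delta_0$.
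\end{proof}

\subsection{A leave-one-out concentration inequality}

The next lemma adapts the interpolation argument of Ivanisvili, van Handel and Volberg \cite{IHV20} from the discrete cube; see also \cite{Gordin24}. The matrix Efron--Stein inequality \cite{PMT16} has a better logarithmic factor, but it involves resampled configurations. Here all the differences are evaluated at a single configuration.

\begin{lemma}\label{lem:conc}
Let $X=(X_j)$ consist of at most $n$ independent variables. Let $F$ and $F_j$ be bounded functions of $X$, with values in complex matrices having at most $n$ rows and columns. Suppose $F_j$ does not depend on $X_j$, and put $\Delta_j=F-F_j$. Then
\[
\|F-\E F\|_{L^\ell}\le C\ell\,\|\sv(\Delta)\|_{L^\ell}.
\]
\end{lemma}

\begin{proof}
Let $\chi_j$ be independent Bernoulli variables of mean $s\in(0,1)$. Form $X^s$ by replacing $X_j$ with an independent copy whenever $\chi_j=1$. Then $X^s$ has the law of $X$ and is independent of $\chi$. Differentiating the Bernoulli weights gives
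\[
\frac{d}{ds}\E[F(X^s)\mid X]=\E\Big[\sum_j\frac{\chi_j-s}{s(1-s)}F(X^s)\Bigm|X\Big]=\E\Big[\sum_j\frac{\chi_j-s}{s(1-s)}\Delta_j(X^s)\Bigm|X\Big],
\]
because $F_j(X^s)$ does not involve $\chi_j$. The left side integrates to $\E F-F(X)$. Apply Jensen's inequality, the symmetry $s\leftrightarrow1-s$, and symmetrization with independent signs $\epsilon_j$. We obtain
\begin{equation}\label{eq:interp}
\|F-\E F\|_{L^\ell}\le8\int_0^{1/2}\Big\|\sum_j\epsilon_j\chi_j\Delta_j(X)\Big\|_{L^\ell}\frac{ds}s,
\end{equation}
where $\epsilon,\chi,X$ are independent.

Condition on $X$. Realize $\epsilon_j\chi_j$ as $\sign(g_j)\Ind\{|g_j|>u\}$ for standard Gaussians $g_j$, where $2\bar\Phi(u)=s$ and hence $u\ge c\sqrt{\log(1/s)}$. Then $\E[g_j\mid\epsilon_j\chi_j]=u'\epsilon_j\chi_j$ for some $u'\ge u$. By Jensen's inequality and \eqref{eq:nck}, the sum in \eqref{eq:interp} has conditional $L^{2\ell}$ norm at most $C\sqrt\ell\,\sv(\Delta)/u$. It vanishes outside an event of probability at most $ns$. So by H\"older's inequality its conditional $L^\ell$ norm is at most $C(ns)^{1/(2\ell)}\sqrt\ell\,\sv(\Delta)/u$. Average over $X$, and use $\int_0^1s^{1/(2\ell)-1}(\log\frac1s)^{-1/2}ds=\sqrt{2\pi\ell}$.
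\end{proof}

\subsection{Controlling the rows of the resolvent}

Let $z\in\mathbb C$ with $\frac12\le|z|\le B+3$. Define $R_J=R_J(z)=(z-Q_J)^{-1}\Ind_{\cE_J}$, padded with zeros to size $n\times n$, and let $R=R_{[n]}$. On $\cE_J$, the $J\times J$ block of $R_J$ is $z^{-1}I+O(\alpha)$. On the same event, block inversion gives for $j\in J$
\begin{equation}\label{eq:schur}
R_J-R_{J\setminus j}=\frac{R_Je_je_j^\top R_J}{(R_J)_{jj}},\qquad R_Je_j=(R_J)_{jj}\,(e_j+R_{J\setminus j}Qe_j).
\end{equation}

\begin{proposition}\label{p:rows}
Uniformly in such $z$, \ $\big\|\Ind_{\cE}\max_i\|\Psi^\top(R-z^{-1}I)e_i\|\big\|_{L^\ell}\le C\alpha\gamma$.
\end{proposition}

\begin{proof}
Let $N=\max_j\|\Psi^\top Re_j\|$, a bounded random variable. Fix $i$, put $J=[n]\setminus i$, and let $\zeta_i=\Psi^\top R_JQe_i$. By \eqref{eq:schur},
\begin{equation}\label{eq:cavity}
\Psi^\top Re_i=R_{ii}(\psi_i+\zeta_i)\qquad\text{on }\cE .
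\end{equation}

\emph{The fluctuation of $\zeta_i$.} For $j\in J$, the vector $\Psi^\top R_{J\setminus j}Qe_i$ does not depend on $X_j$. On $\cE$ its difference from $\zeta_i$ is
\[
\Delta_j=\frac{(\Psi^\top R_Je_j)\,(e_j^\top R_JQe_i)}{(R_J)_{jj}} .
\]
On $\cE$ we also have $\|R_JQe_i\|\le C\delta_0$, and $\Psi^\top R_Je_j=\Psi^\top Re_j-(R_{ij}/R_{ii})\Psi^\top Re_i$ has norm at most $2N$. Hence $\sv(\Delta)=(\sum_j\|\Delta_j\|^2)^{1/2}\le C\delta_0N$ on $\cE$. Off $\cE$, the bound $|Q_{ij}|\le1$ gives $\sv(\Delta)\le Cn$. Apply Lemma~\ref{lem:conc} conditionally on $X_i$, and then Lemma~\ref{lem:good}:
\begin{equation}\label{eq:zfluct}
\big\|\zeta_i-\E[\zeta_i\mid X_i]\big\|_{L^\ell}\le C\ell\delta_0\|N\|_{L^\ell}+n^{-8}.
\end{equation}

\emph{The mean of $\zeta_i$.} Let $g(y)=\E[\Psi^\top R_Je_j\mid X_j=y]$, which is the same for all $j\in J$. Since $\Psi^\top R_J$ does not involve $X_i$,
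\[
\E[\zeta_i\mid X_i=x]=\frac{n-1}{n\lambda}\int q(x,y)\,g(y)\,d\bar\nu(y).
\]
Applying one orthogonal map to the last $m$ coordinates of all points preserves their law and preserves $R_J$. So the first two entries of $g(y)$ depend only on $(a',r')$, and the other $m$ entries equal $v'$ times a function of $(a',r')$. Thus $w^*g\in\mathcal H_0\oplus\mathcal H_1$ for every unit vector $w\in\mathbb C^{d+1}$. By Jensen's inequality and exchangeability,
\[
\|w^*g\|_{L^2(\bar\nu)}^2\le\frac1{n-1}\E\|w^*\Psi^\top R_J\|^2\le\frac Cn .
\]
Cauchy--Schwarz and the second bound in \eqref{eq:op} now give $\|\E[\zeta_i\mid X_i]\|\le C\delta_1\gamma$.

\emph{Closing the estimate.} Together with \eqref{eq:zfluct}, this shows
\[
\big\|\max_i\|\zeta_i\|\big\|_{L^\ell}\le C\delta_1\gamma+C\ell\delta_0\|N\|_{L^\ell}.
\]
By \eqref{eq:cavity}, $N\le C(\gamma+\max_i\|\zeta_i\|)$. Since $\ell\delta_0\to0$, we conclude that $\|N\|_{L^\ell}\le C\gamma$, and then that $\|\max_i\|\zeta_i\|\|_{L^\ell}\le C\alpha\gamma$. The proposition follows from \eqref{eq:cavity} and $R_{ii}=z^{-1}+O(\alpha)$.
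\end{proof}

\subsection{The compressed resolvent}\label{s:iso}

For real $z\in[1-\alpha,1+\alpha]$, let $F(z)=\Psi^\top(R(z)-I)\Psi\,\Ind_{\cE}$. For every configuration of points, $\|F(z)\|\le C\alpha$.

\begin{proposition}\label{p:iso}
There are deterministic numbers $z_*\in[1-\alpha,1+\alpha]$ and $f_0=O(\alpha)$ such that, for points drawn from $\bar\nu_\beta$,
\[
\|F(z_*)-\diag(f_0,0,\dots,0)\|_{L^\ell}\le C\delta\sigma .
\]
\end{proposition}

\begin{proof}
\emph{Choosing $z_*$.} First draw the points from the untruncated Gaussian $\nu_0$. Applying one orthogonal map of $\R^d$ to all of them preserves their law, and it preserves $Q$, $\Psi_0$ and $\cE$. Hence $\E F(z)=\diag(f_0(z),f_1(z)I_d)$ for continuous functions $f_0,f_1$. On $\cE$ we have $R(1+\alpha)\preceq I\preceq R(1-\alpha)$, so $f_1$ has a zero $z_*$. Put $F=F(z_*)$ and $f_0=f_0(z_*)$. Replacing $\nu_0$ by $\bar\nu_0$ changes $\E F$ by $O(n^{-39})$.

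\emph{The fluctuation of $F$.} Now draw the points from $\bar\nu_{\beta'}$. Let $F_j$ be defined like $F$, using $\Psi_J,Q_J,\cE_J$ for $J=[n]\setminus j$. On $\cE$, define $y_j$ by $\psi_j+y_j=R_{jj}^{-1/2}\Psi^\top Re_j$. By \eqref{eq:schur},
\begin{equation}\label{eq:delta}
\Delta_j=F-F_j=\psi_jy_j^\top+y_j\psi_j^\top+y_jy_j^\top\qquad\text{on }\cE .
\end{equation}
The matrix with rows $y_j$ is $(\diag(R_{jj})^{-1/2}R-I)\Psi=O(\alpha)$. By Proposition~\ref{p:rows}, we also have $\|\Ind_\cE\max_j\|y_j\|\|_{L^\ell}\le C\alpha\gamma$. Since
\[
\Delta_j^2\preceq3\|y_j\|^2\psi_j\psi_j^\top+3(\|\psi_j\|^2+\|y_j\|^2)y_jy_j^\top,
\]
we get $\sv(\Delta)\le C(\max_j\|y_j\|+\alpha\gamma)$ on $\cE$. Off $\cE$, each $\Delta_j$ is bounded. Lemmas~\ref{lem:good} and~\ref{lem:conc} give $\|F-\E F\|_{L^\ell}\le C\ell\alpha\gamma\le C\delta\gamma$.

\emph{The mean of $F$.} The density of $\bar\nu_{\beta'}$ with respect to $\bar\nu_0$ is proportional to $\cosh(\sqrt{\beta'}a)$. Its logarithmic derivative $\omega(x)$ in $\beta'$ is the centered version of $a\tanh(\sqrt{\beta'}a)/(2\sqrt{\beta'})\in[0,a^2/2]$. Thus $|\omega|\le50\ell$ on $\Omega$. Since $\omega(X_j)$ is centered and independent of $F_j$,
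\[
\frac{d}{d\beta'}\E F=\E\sum_j\omega(X_j)F=\E\sum_j\omega(X_j)\Delta_j .
\]
By \eqref{eq:delta}, the last sum has norm at most $C\ell\alpha$ on $\cE$. It has norm at most $C\ell n$ everywhere. So the derivative is $O(\delta)$, and $\E F$ changes by $O(\delta\beta)$ as $\beta'$ goes from $0$ to $\beta$.
\end{proof}

\subsection{Latent vector embedding}\label{s:embed}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
At a cost of $n^{-39}$ in probability we may draw the points from $\bar\nu_\beta$. The vector $\Psi_1^\top\Psi_0=\frac1n\sum_ih(X_i)X_i$ is centered, so its $L^\ell$ norm is at most $C\ell\gamma$ by Lemma~\ref{lem:conc}. Let $\mathcal C$ be the circle with diameter $[\frac12,B+3]$. With probability $1-O(1/n)$, the event $\cE$ and the bounds \eqref{eq:cov} hold, and
\begin{gather}
\|\Psi_1^\top\Psi_0\|\le C\ell\gamma,\qquad F(z_*)=\diag(f_0,0,\dots,0)+O(\delta\sigma),\label{eq:events}\\
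\oint_{\mathcal C}\max_i\|\Psi^\top(R(z)-z^{-1}I)e_i\|\,|dz|\le C\alpha\gamma.\label{eq:contour}
\end{gather}
The last bound uses Proposition~\ref{p:rows} and Minkowski's inequality. The rest of the proof is deterministic. Let $W=[w_1\cdots w_d]$ and $H=\diag(\eta_1,\dots,\eta_d)/(n\lambda)$.

\emph{The eigenspace.} Let $\Pi$ be the projection onto $\Psi_0^\perp$. By \eqref{eq:events} and $\|\Psi_0\|\to1$, we have $\Pi\Psi_1=\Psi_1+O(\delta)$. So $A/(n\lambda)=\kappa\Psi_0\Psi_0^\top+\Pi\Psi_1\Psi_1^\top\Pi+O(\delta)$. The main term has one eigenvalue tending to infinity, $d$ eigenvalues in $[1-o(1),1+B+o(1)]$, and the rest zero. By Weyl's inequality, the diagonal entries of $H$ lie in $[\frac34,B+2]$. By the Davis--Kahan theorem, there is an orthogonal $V$ with
\begin{equation}\label{eq:dk}
W=\Psi_1S^{-1/2}V+O(\delta).
\end{equation}

\emph{The eigenvalues.} Put $D=H-z_*I$, $Y=\Psi^\top W$ and $M=\Psi^\top R(z_*)\Psi=\Psi^\top\Psi+F(z_*)$. We index blocks by $0$ and $1$, as for $\Psi$. By \eqref{eq:events} and \eqref{eq:dk},
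\[
Y_1=S^{1/2}V+O(\delta),\quad M_{00}=1+o(1),\quad M_{11}=S+O(\delta\sigma),\quad \|M_{10}\|\le C(\ell\gamma+\delta\sigma).
\]
Since $\ell^2\gamma\le C\delta$, the last bound gives both $\|M_{10}\|\le C\delta$ and $\|M_{10}\|^2\le C\delta\sigma$.

By \eqref{eq:decomp}, the eigenvector equation is $(z_*-Q)W=\Psi\Lambda Y-WD$. Multiplying by $\Psi^\top R(z_*)$ and using $\Psi^\top R(z_*)W=Y+O(\delta)$, we find
\[
(M\Lambda-I)Y=YD+O(\delta\|D\|).
\]
Block $0$ of this equation reads $(\kappa M_{00}-1)Y_0+M_{01}Y_1=O(\|D\|)$, so
\begin{equation}\label{eq:y0}
\kappa\|Y_0\|\le C(\|D\|+\|M_{10}\|).
\end{equation}
Block $1$ reads $\kappa M_{10}Y_0+(M_{11}-I)Y_1=Y_1D+O(\delta\|D\|)$. Insert the estimates above and $\|S-I\|\le C\sigma$ to get
\[
S^{1/2}VD=(S-I)S^{1/2}V+O(\delta\|D\|+\delta\sigma).
\]
Multiply on the left by $V^\top S^{-1/2}$. This shows first that $\|D\|\le C\sigma$, and then that
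\begin{equation}\label{eq:H}
H=z_*I+V^\top(S-I)V+O(\delta\sigma).
\end{equation}
Taking traces and using \eqref{eq:cov} gives $\bar\eta/(n\lambda)=z_*+O(\delta\sigma)$. Divide \eqref{eq:H} by this number. Since $z_*=1+O(\delta)$, we obtain \eqref{eq:second}.

\emph{The vectors.} We have $\gamma\hat U=W\hat S^{1/2}$ and $\gamma U=\Psi_1$. Both $H$ and $\hat S$ equal $V^\top SV+O(\delta)$, and all three matrices have bounded inverses. So \eqref{eq:dk} gives the first inequality in \eqref{eq:first}.

For the second, \eqref{eq:decomp} gives $w_j=R(H_{jj})\Psi\Lambda Ye_j$. By Cauchy's formula,
\[
W-\Psi\Lambda YH^{-1}=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(R(z)-z^{-1}I)\Psi\,\Lambda Y(z-H)^{-1}dz .
\]
We have $\|\Lambda Y\|\le C$ by \eqref{eq:y0}, so by \eqref{eq:contour} each row of the right side is $O(\alpha\gamma)$. Also $\Psi\Lambda Y=\kappa\Psi_0Y_0+\Psi_1Y_1$, and the rows of the first term are $O(n^{-1/2})=O(\delta\gamma)$. Finally $Y_1H^{-1}\hat S^{1/2}=V+O(\delta)$, and the rows of $\Psi_1$ are $O(\gamma)$. Hence each row of $W\hat S^{1/2}-\Psi_1V$ is $O(\delta\gamma)$.
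\end{proof}

\subsection{Hypothesis testing}\label{s:test}

From now on we pass to subsequences and assume that $b$ converges in $[0,\infty]$. Constants may depend on its limit. Let $Z=(S-I)/\gamma$, with eigenvalues $z_1\ge\dots\ge z_d$ and top unit eigenvector $o_1$. The following is the usual spiked transition \cite{BBP05,Paul07,Feldman23}. We include the short proof for our mixture.

\begin{lemma}\label{lem:bbp}
Suppose $1<\lim b<\infty$. Then $z_1=b+1/b+o_P(1)$, $\max_{j\ge2}|z_j|\le2+o_P(1)$, and $\langle o_1,e_1\rangle^2=1-b^{-2}+o_P(1)$. The empirical spectral distribution of $Z$ tends to the semicircle law.
\end{lemma}

\begin{proof}
The first column of the matrix with rows $X_i$ has squared norm $n(1+\beta)+O_P(\sqrt n)$. It is independent of the other columns, which are standard Gaussian. Rotate $\R^n$ to align it with the first coordinate axis. Let $g\in\R^m$ be the first row of the other columns, and let $Y$ consist of their remaining rows. Then, in operator norm,
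\[
Z=\begin{pmatrix}b&g^\top/\sqrt d\\ g/\sqrt d&Z'\end{pmatrix}+o_P(1),\qquad Z'=\frac{Y^\top Y-(n-1)I}{\sqrt{nd}} .
\]
Here $g$ is standard Gaussian and independent of $Z'$. By \cite{DS01,BY88}, $\|Z'\|\le2+o_P(1)$ and $Z'$ has a semicircular limit. Interlacing gives the claims about $z_2,\dots,z_d$.

A number $z>\|Z'\|$ is an eigenvalue of the block matrix exactly when $z-b-g^\top(z-Z')^{-1}g/d=0$. This function is increasing, and for $z>2$ it equals $z-b-\mathfrak m(z)+o_P(1)$. Since $\mathfrak m(b+1/b)=1/b$, its root is $b+1/b+o_P(1)$. The corresponding eigenvector $(1,(z-Z')^{-1}g/\sqrt d)$ has squared norm $1-\mathfrak m'(b+1/b)+o_P(1)=(1-b^{-2})^{-1}+o_P(1)$. The spectral gap transfers these conclusions to $Z$.
\end{proof}

If $b\to\infty$ and $\beta\le B$, then \eqref{eq:cov} says $Z=be_1e_1^\top+O(1)$. In that case, with high probability,
\begin{equation}\label{eq:binf}
z_1=b+O(1),\qquad z_2=O(1),\qquad \langle o_1,e_1\rangle^2=1-o(1).
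\end{equation}

For large separations we use monotonicity. Let $a_i$ be the first coordinate of $X_i$, and let $K_\beta=\E[A_{12}\sign(a_1a_2)]$.

\begin{lemma}\label{lem:mono}
Both $T_\beta$ and $K_\beta$ are nondecreasing on $[0,\infty)$, and $K_{20}\ge(10-o(1))p\sqrt{L/d}$.
\end{lemma}

\begin{proof}
Write $\langle X_1,X_2\rangle=a_1a_2+\zeta$. The law of $\zeta$ does not depend on $\beta$, and its density is symmetric and decreasing on $[0,\infty)$. The sign of $a_1a_2$ is uniform and independent of $(|a_1a_2|,\zeta)$. Hence
\[
2p=\Pr\big[\zeta\ge T_\beta-|a_1a_2|\big]+\Pr\big[\zeta\ge T_\beta+|a_1a_2|\big],\qquad K_\beta=p-\Pr\big[\zeta\ge T_\beta+|a_1a_2|\big].
\]
For $T\ge0$, the function $w\mapsto\Pr[\zeta\ge T-w]+\Pr[\zeta\ge T+w]$ is nondecreasing on $[0,\infty)$. Also $|a_i|$ has the law of $|\cN(\sqrt\beta,1)|$, which increases stochastically with $\beta$. So $T_\beta$ is nondecreasing, and therefore so is $K_\beta$.

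At $\beta=20$, multiply \eqref{eq:deg0} by $\sign(aa')$ and average. The terms that are even in $a$ vanish, leaving $K_{20}=\lambda(\E|a_1|)^2+o(\lambda)\ge(20-o(1))\lambda$. Now use Lemma~\ref{lem:kernel}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
Take $B=20$. Under $H_0$, with high probability $\|S\|\le(1+\gamma+\sqrt{2\ell/n})^2\le1+(2+C\delta)\gamma$. By \eqref{eq:second}, $\eta_1/\bar\eta\le1+(2+C\delta)\gamma$. By \eqref{eq:H}, $\eta_1\sim n\lambda\le3np\sqrt{L/d}$. So neither inequality in \eqref{eq:test} holds.

Under $H_1$ we have $\lim b>1$. If $\beta\le20$, then \eqref{eq:second} gives
\[
(\eta_1/\bar\eta-1)/\gamma\ge z_1-C\delta(1+b).
\]
By Lemma~\ref{lem:bbp} or \eqref{eq:binf}, this exceeds $2+\sqrt\delta$ with high probability.

Suppose $\beta\ge20$. Let $\Ind$ be the all-ones vector and $\varsigma_i=\sign(a_i)$. The quantities $\Ind^\top A\Ind$, $\varsigma^\top A\varsigma$ and $\Ind^\top A\varsigma$ have means $n(n-1)p$, $n(n-1)K_\beta$ and $0$, the last by the symmetry $X\mapsto-X$. Each is a sum over pairs of terms bounded in absolute value by $A_{ij}$, and terms on disjoint pairs are independent. So each has standard deviation at most $2n^{3/2}\sqrt p=2\delta_0n^2p\sqrt{L/d}$. Since $p\ge K_\beta\ge K_{20}$, every $w=c_1\Ind+c_2\varsigma$ satisfies
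\[
w^\top Aw\ge(c_1^2+c_2^2)(10-o_P(1))\,n^2p\sqrt{L/d},\qquad \|w\|^2\le2n(c_1^2+c_2^2).
\]
By the Courant--Fischer formula, $\eta_1\ge(5-o_P(1))np\sqrt{L/d}$, and the test rejects.
\end{proof}

\subsection{Spectral clustering}

Given the points, the labels are independent with means $\tanh(\sqrt\beta a_i)$. Under the hypotheses of Theorem~\ref{thm:cluster}, $n^{-1/2}=o(\sqrt\beta)$. So every $\hat\xi$ computed from the points and independent randomness satisfies
\begin{equation}\label{eq:tanh}
\frac1n\sum_i\xi_i\hat\xi_i=\frac1n\sum_i\tanh(\sqrt\beta a_i)\,\hat\xi_i+o_P(\sqrt\beta).
\end{equation}
Note also that $\ov_*=2\Phi\big(\sqrt{\beta(1-b^{-2})_+}\big)-1$.

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The upper bound for all estimators is in Appendix~\ref{app:cluster}. Here we show that $\hat\xi=\sign(w_1)$ has $\ov(\hat\xi)\ge\ov_*-o_P(\sqrt\beta)$. This is trivial if $\lim b\le1$, so assume $\lim b>1$.

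The vector $\hat o=Ve_1$ is a top eigenvector of $(V\hat SV^\top-I)/\gamma=Z+O(\delta(1+b))$. By Lemma~\ref{lem:bbp} or \eqref{eq:binf}, $z_1-z_2\ge c(1+b)$ with high probability. The Davis--Kahan theorem gives
\begin{equation}\label{eq:align}
|\langle\hat o,e_1\rangle|=\sqrt{1-b^{-2}}+o_P(1).
\end{equation}

By \eqref{eq:first}, $\sum_i(\sqrt d\,\hat u_i(1)-\langle X_i,\hat o\rangle)^2\le C\delta^2n$. So at most $C\delta n$ of these differences exceed $\sqrt\delta$ in absolute value. For a unit vector $o$, the slab $\{x:|\langle x,o\rangle|\le\sqrt\delta\}$ has probability at most $\sqrt\delta$. Slabs have VC dimension $O(d)=o(n)$, so uniformly in $o$ they contain $o_P(n)$ of the points. Thus $\hat\xi_i=\sign\langle X_i,\hat o\rangle$ for all but $o_P(n)$ indices. Since $|\tanh(\sqrt\beta a)|\le\sqrt\beta|a|$, Cauchy--Schwarz lets us make this substitution in \eqref{eq:tanh} at a cost of $o_P(\sqrt\beta)$.

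Halfspaces through the origin cut the sample in at most $(en/d)^d$ ways. By symmetrization and a union bound, uniformly over unit vectors $o$,
\[
\frac1n\sum_i\tanh(\sqrt\beta a_i)\sign\langle X_i,o\rangle=\E\big[\xi_1\sign\langle X_1,o\rangle\big]+O_P\Big(\sqrt{\beta\,\tfrac dn\log\tfrac{en}d}\Big).
\]
The expectation equals $2\Phi(\sqrt\beta\langle o,e_1\rangle)-1$. Take $o=\hat o$ and use \eqref{eq:align}.
\end{proof}

\begin{thebibliography}{BMVVX18}
\small
\bibitem[AH12]{AH12} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[BBP05]{BBP05} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[BMVVX18]{BMVVX18} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64, 2018.
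\bibitem[BY88]{BY88} Z.~D. Bai and Y.~Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.} 16, 1988.
\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem[Fel23]{Feldman23} M.~Feldman. Spiked singular values and vectors under extreme aspect ratios. \emph{J. Multivariate Anal.}, 2023.
\bibitem[FZ26]{FZ26} M.~Fernandez V and Y.~Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem[Gor24]{Gordin24} M.~Gordin. Vector-valued concentration inequalities on the biased discrete cube. arXiv:2410.09607.
\bibitem[IHV20]{IHV20} P.~Ivanisvili, R.~van Handel and A.~Volberg. Rademacher type and Enflo type coincide. \emph{Ann. of Math.} 192, 2020.
\bibitem[KG00]{KG00} V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6, 2000.
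\bibitem[KRM25]{KRM25} C.~Kaushik, J.~Romberg and V.~Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. Preprint, 2025.
\bibitem[LCM21]{LCM21} Z.~Liao, R.~Couillet and M.~Mahoney. Sparse quantized spectral clustering. \emph{ICLR}, 2021.
\bibitem[LDB+16]{LDBKMZ16} T.~Lesieur, C.~De Bacco, J.~Banks, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918.
\bibitem[LP91]{LP91} F.~Lust-Piquard and G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 1991.
\bibitem[LS23]{LS23} S.~Li and T.~Schramm. Spectral clustering in the Gaussian mixture block model. arXiv preprint, 2023.
\bibitem[MM26]{MM26} C.~Mao and V.~Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723.
\bibitem[MWX26]{MWX26} C.~Mao, Y.~Wu and J.~Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
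\bibitem[MZ24]{MZ24} C.~Mao and S.~Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.
\bibitem[Nda22]{Ndaoud22} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2022.
\bibitem[Pau07]{Paul07} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.
\bibitem[PMT16]{PMT16} D.~Paulin, L.~Mackey and J.~Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.} 44, 2016.
\bibitem[Rud99]{Rudelson99} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.
\bibitem[Ver18]{Vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Lower bound for hypothesis testing}\label{app:test}

We first compare the edge thresholds under the two hypotheses.

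\begin{claim}\label{cl:T}
For $\beta\le1$, we have $T_0\le T_\beta\le e^{C\beta/d}T_0$.
\end{claim}

\begin{proof}
The first inequality is in Lemma~\ref{lem:mono}. If $p=1/2$ all thresholds vanish, so assume $T_\beta>0$. Let $\pi(\beta,T)$ be the edge probability with threshold $T$. Write $X_1=(a,rv)$, let $a'$ be the first coordinate of $X_2$, and put $y=T/r$ and $w=|aa'|/r$. Given $(a,a',r)$, the inner product is $\cN(aa',r^2)$. Averaging over the sign of $aa'$ gives
\[
\pi=\E\bar\Phi(y)+\E\mathcal J,\qquad \mathcal J=\frac12\int_0^w\big(\varphi(y-u)-\varphi(y+u)\big)du=\varphi(y)\int_0^we^{-u^2/2}\sinh(yu)\,du .
\]
Evaluate at $T=T_\beta$, with $t=T_\beta/\sqrt m$. When $X_1,X_2\in\Omega$, we have $y\sim t$, $\varphi(y)\sim\varphi(t)$ and $\max\{w,yw\}\le1$. There $\mathcal J\le Ct\varphi(t)(aa')^2/d$. Everywhere, $0\le\mathcal J\le yw$. The logarithmic derivative in $\beta$ of the density of $a$ is at most $a^2/2$. Using Cauchy--Schwarz off $\Omega$, and $\varphi(t)\ge cp\ge c/n$, we get
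\[
\partial_\beta\pi\le\E[(a^2+a'^2)\mathcal J]\le Ct\varphi(t)/d+Ctn^{-19}\le Ct\varphi(t)/d .
\]
On the other hand, $-T\partial_T\pi=\E[y\varphi(y)e^{-w^2/2}\cosh(yw)]\ge ct\varphi(t)$. Differentiating $\pi(\beta,T_\beta)=p$ gives $\frac{d}{d\beta}\log T_\beta\le C/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
A likelihood ratio with bounded second moment implies contiguity. Contiguity is transitive, and it is preserved when the same map is applied to both samples. Let $\mathbf G'$ be the law of the graph built from standard Gaussian points with threshold $T_\beta$.

Replacing $e_1$ by a uniform unit vector $\theta$ does not change $\geo{\mu}$. As in \cite[Appendix A]{LS23}, the likelihood ratio of the resulting points against standard Gaussian points has second moment
\[
\E\cosh(\beta\langle\theta,\theta'\rangle)^n\le\E\exp\big(b^2d\langle\theta,\theta'\rangle^2/2\big)\le(1-b^2)^{-1/2}.
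\]
Here $\theta'$ is an independent copy of $\theta$, and we used that the even moments of $\sqrt d\langle\theta,\theta'\rangle$ are at most the Gaussian ones. So $\geo{\mu}$ is contiguous to $\mathbf G'$.

If $p=1/2$, then $\mathbf G'=\geo{0}$. Otherwise $\mathbf G'$ is also the law of the graph with threshold $T_0$ built from $\cN(0,(1-u)I_d)$ points, where $1-u=T_0/T_\beta$. By Claim~\ref{cl:T}, $0\le u\le C\beta/d\le C/\sqrt{nd}$. The likelihood ratio of $n$ such points against standard ones has second moment $(1-u^2)^{-nd/2}=O(1)$. So $\mathbf G'$ is contiguous to $\geo{0}$.
\end{proof}

\section{Lower bound for clustering}\label{app:cluster}

We prove that every estimator based on $UU^\top$ has $\ov(\hat\xi)\le\ov_*+o_P(\sqrt\beta)$. If $b\to\infty$, this follows from \eqref{eq:tanh} and Chebyshev's inequality, since $\E|\tanh(\sqrt\beta a_1)|=2\Phi(\sqrt\beta)-1=\ov_*+o(\sqrt\beta)$.

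Suppose then that $0<\lim b<\infty$, so that $\beta\to0$. Replace $e_1$ by a hidden uniform unit vector $\theta$. This preserves the joint law of $(UU^\top,\xi)$. We may now let the estimator see all the points $X=(X_i)$.

\begin{claim}\label{cl:dir}
Every unit vector $\hat\theta$ computed from $X$ and independent randomness satisfies $|\langle\hat\theta,\theta\rangle|\le\sqrt{(1-b^{-2})_+}+o_P(1)$.
\end{claim}

\begin{proof}
Data with a larger $\beta$ can be converted to data with a smaller $\beta$ by rescaling and adding Gaussian noise. So it is enough to treat $\lim b>1$.

The posterior density of $\theta$ at $o$ is proportional to
\[
\prod_i\cosh(\sqrt\beta\langle X_i,o\rangle)\ \propto\ \exp\Big(\frac{bd}2\,o^\top Zo-\mathcal R(o)\Big),\qquad \mathcal R(o)=\sum_i\mathsf r(\sqrt\beta\langle X_i,o\rangle),
\]
where $\mathsf r(y)=y^2/2-\log\cosh y$. We have $0\le\mathsf r(y)\le\min\{y^2,y^4\}$, $|\mathsf r'(y)|\le|y|$ and $0\le\mathsf r''(y)\le y^2$.

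We first show that $\mathcal R$ has oscillation $o(d)$ on the sphere with high probability. Condition on $\theta$. Since $\mathsf r$ is even, Taylor expansion in the mean of $\langle X_i,o\rangle$ shows that $\E\mathcal R(o)$ varies by $O(n\beta^3)$. For $j\ge2$, each summand has $j$th moment at most $\beta^{j+2}\E\langle X_1,o\rangle^{2j+4}\le C^jj!\,\beta^{j+2}$. By Bernstein's inequality,
\[
\Pr\big[|\mathcal R(o)-\E\mathcal R(o)|>C(\beta^2\sqrt{nu}+\beta u)\big]\le2e^{-u}.
\]
By \eqref{eq:cov}, $\mathcal R$ is $C\beta n$-Lipschitz. Take a union bound over a $\beta^2$-net, with $u=Cd\log(1/\beta)$. Since $n\beta^2=b^2d$, the oscillation is $O(d\beta\log(1/\beta))=o(d)$.

Fix $X$ with this property and with the conclusions of Lemma~\ref{lem:bbp} on the spectrum of $Z$, and fix $\hat\theta$. The posterior is within a factor $e^{o(d)}$ of a spherical spin glass measure, for which we use the classical Gaussian representation. Let $z=z_1+1/d$ and $g\sim\cN(0,(bd(z-Z))^{-1})$. Conditionally on $\mathcal A=\{|\|g\|-1|\le1/d\}$, the density of $g/\|g\|$ is within a factor $e^{o(d)}$ of the posterior density.

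Write $g=g_1o_1+g_\perp$, where $g_1\sim\cN(0,1/b)$ is independent of $g_\perp$. The covariance of $g_\perp$ has norm $O(1/d)$, and
\[
\E\|g_\perp\|^2=\frac1{bd}\sum_{j\ge2}\frac1{z-z_j}=\frac{\mathfrak m(b+1/b)}b+o(1)=b^{-2}+o(1).
\]
Fix a small $\epsilon>0$. By Gaussian concentration, $|\|g_\perp\|-1/b|\le\epsilon$ and $|\langle g_\perp,\hat\theta\rangle|\le\epsilon$ except with probability $e^{-c_\epsilon d}$. Integrating over $g_1$ shows that $\Pr[\mathcal A]\ge c/d$. Hence, with posterior probability $1-e^{-c_\epsilon d+o(d)}$,
\[
|\langle\hat\theta,\theta\rangle|\le\sqrt{1-(1/b-\epsilon)^2}+\epsilon+o(1).
\]
Let $\epsilon\to0$.
\end{proof}

To finish, use \eqref{eq:tanh} with $a_i=\langle X_i,\theta\rangle$, together with $|\tanh y-y|\le|y|^3$:
\[
\ov(\hat\xi)=\sqrt\beta\,\Big|\Big\langle\theta,\frac1n\sum_i\hat\xi_iX_i\Big\rangle\Big|+o_P(\sqrt\beta).
\]
By symmetrization and the contraction principle,
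\[
\Big\|\frac1n\sum_i\hat\xi_iX_i\Big\|\le\sup_{\|o\|=1}\frac1n\sum_i|\langle X_i,o\rangle|\le\sqrt{2/\pi}+\sqrt\beta+O_P(\gamma).
\]
Apply Claim~\ref{cl:dir} to the direction of this vector. We obtain
\[
\ov(\hat\xi)\le\sqrt{\tfrac2\pi\,\beta(1-b^{-2})_+}+o_P(\sqrt\beta)=\ov_*+o_P(\sqrt\beta),
\]
which completes the proof of Theorem~\ref{thm:cluster}.

\end{document}
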